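# Sparse Recovery with Oracle Property from an Optimal Number of Design Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal gradient descent with an adaptive non-convex regularizer converges geometrically and recovers the oracle least squares solution. Like the other methods known to do this for every restricted isometry, it multiplies by the whole $n\times d$ design matrix in each iteration. We show that these products are unnecessary. A randomized version of the method keeps the geometric convergence, the optimal error rate, selection consistency and the oracle property, for every fixed design with restricted isometry constant below $1/3$ and without preprocessing. For sparsity $s$, noise level $\sigma$ and nonzero coefficients of size at least $a\gtrsim\sigma\sqrt{\log(d/\eta)/n}$, it finds the oracle solution with probability $1-\eta$ after reading $O(ds+d\sigma^2a^{-2}\log(s/\eta))$ entries of the design in expectation. We prove a matching lower bound, valid for all algorithms, when $\sigma^2\ge4sa^2$. We also determine the cost of estimation without a condition on the signal strength: for $n\gtrsim s\log^2d$, reading $\Theta(nd/\log(ed/s))$ entries is necessary and sufficient for the minimax rate.

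## 1 INTRODUCTION

Sparse recovery asks for an $s$-sparse vector $\mathbf x_*\in\mathbb R^d$ given $n$ noisy linear measurements. The natural benchmark is the least squares fit on the true support. An estimator that reproduces this fit without being told the support has the *oracle property*. The bias of $\ell_1$ regularization prevents this, which is the main reason for using non-convex regularizers (Fan and Li, 2001).

Lin, Jin and Zhang (2014) obtained the oracle property from one loop of proximal gradient descent. Their adaptive capped concave quadratic (ACCQ) regularizer performs hard thresholding at a geometrically decreasing level. For a restricted isometry constant $\delta<1/6$, their main result gives geometric convergence to an error of order $\sigma\sqrt{s\log d/n}$. It gives the oracle property if, in addition, the nonzero coefficients exceed a multiple of $\sigma\sqrt{\log d/n}$ and $s\delta$ is small. The statistical conditions have since been weakened, notably by Ndaoud (2020). The cost has remained $nd$ operations per iteration, over a logarithmic number of iterations.

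It may seem that $nd$ operations are unavoidable, since the design has $nd$ entries. When the rows are independent and identically distributed, one can try discarding some of them. For a general restricted isometry this fails, because a single row may carry all the information about a coefficient.

In this work we determine how much of the design has to be read. We keep the ACCQ iteration and replace the full gradient by a *screening* step. This step samples rows according to the current residual and eliminates most columns after seeing a few of their entries. It may overlook each important column with constant probability, and we show that the iteration contracts in spite of this.

For every design with $\delta_{2s}<1/3$, exact recovery of the oracle solution then needs

$$O\Big(ds+\frac{d\sigma^2}{a^2}\log\frac s\eta\Big)$$

entries, where $a$ is a lower bound on the nonzero coefficients and $\eta$ is the failure probability. The bound does not involve $n$, $\log d$ or $\|\mathbf x_*\|_2$. The remaining work is gradient descent on $s$ columns at a time, as for an oracle that knows the support. We prove that the second term is optimal whenever $\sigma^2\ge4sa^2$, and we prove a corresponding pair of bounds for the estimation error.

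Section 2 discusses earlier work. Section 3 presents the algorithm, the theorems and their proofs. Section 4 concludes with open questions.

## 2 RELATED WORK

We first review methods with the oracle property, and then methods that avoid full gradients.

Multi-stage convex relaxation (Zhang, 2013) and non-convex path following (Wang et al., 2014) attain the oracle solution under sparse eigenvalue conditions, at signal strength of order $\sigma\sqrt{\log d/n}$. Ndaoud (2020) analyzes hard thresholding with a decreasing threshold. He obtains the minimax risk $\sigma^2s\log(ed/s)/n$, the oracle risk $\sigma^2s/n$ for strong signals, and support recovery. These results do not need $s\delta$ to be small, so removing that condition is not our contribution. Chen et al. (2026) give sup-norm recovery in nearly linear time for random designs. All of these methods multiply by the full design. The deterministic part of our descent argument follows Garg and Khandekar (2009), Jain et al. (2014) and Liu and Barber (2018).

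Randomized first-order methods can run in sublinear time, with a cost polynomial in the inverse accuracy (Clarkson et al., 2012; Juditsky et al., 2013). Our estimator of an inner product is the $\ell_2$-sampling estimator of Clarkson et al. Kyrillidis and Cevher (2012) sketch the gradient for random designs. Kelner et al. (2022) obtain time $\tilde O(sd)$ for restricted isometries with bounded entries. Their error bound scales with the norm of the noise, so it does not give the statistical rates considered here.

Rakotomamonjy et al. (2015) proposed bandit methods for finding large gradient coordinates. Saad et al. (2020) prove support recovery for such a method, assuming independent bounded rows and the irrepresentable condition. For independent bounded rows, the stochastic hard thresholding method of Murata and Suzuki (2018) observes $\tilde O(ds^2+ds\sigma^2/\epsilon)$ entries to reach excess risk $\epsilon$. The second term agrees with our estimation bound up to logarithms. Their analysis identifies the support once $\epsilon\lesssim a^2$, which costs a factor of about $s$ more than our bound. Our results assume neither random rows nor bounded entries.

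For independent coordinates, Malloy and Nowak (2014) showed that sequential testing replaces $\log d$ by $\log s$ in the cost of support recovery. Our screening step combines their sequential thresholding with median elimination (Even-Dar et al., 2006). Our lower bound compares supports that differ in one element, as Castro (2014) does for adaptive sensing.

## 3 SPARSE RECOVERY BY SCREENED ADAPTIVE REGULARIZATION

We begin with notation and assumptions. The algorithm and the theorems follow, and the proofs close the section.

### 3.1 BACKGROUND AND NOTATION

Let $A$ be a fixed $n\times d$ matrix with columns $A_j$, where $n\le d$, and let

$$\mathbf y=A\mathbf x_*+\mathbf z .$$

The support $S_*$ of $\mathbf x_*$ has at most $s$ elements, and $\lambda_{\min}(\mathbf x_*)$ is the smallest magnitude of a nonzero entry. We write $[\mathbf x]_j$ for an entry, $|\mathbf x|_j$ for its magnitude, $[\mathbf x]_J$ for a subvector and $\|\cdot\|$ for the Euclidean norm. Put $L(\mathbf x)=\|\mathbf y-A\mathbf x\|^2/(2n)$ and $\Sigma=A^\top A/n$.

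**Assumption 1.** *There are an integer $k\in[s,d]$ and numbers $\mu,\gamma\in(0,1]$ such that*

$$\mu\|\mathbf v\|^2\le\frac1n\|A\mathbf v\|^2\le\|\mathbf v\|^2\ \text{ for all $2k$-sparse }\mathbf v,\qquad 2\mu-\sqrt{s/k}\ge\gamma. \tag{1}$$

The upper constant is normalized to one by rescaling $A$, $\mathbf y$ and $\mathbf z$ together. Let $\delta_{2k}$ be the smallest $\delta$ such that $\big|\|A\mathbf v\|^2/n-\|\mathbf v\|^2\big|\le\delta\|\mathbf v\|^2$ for all $2k$-sparse $\mathbf v$. If $\delta_{2s}\le\delta<1/3$, then after rescaling (1) holds with

$$k=s,\qquad \mu=\frac{1-\delta}{1+\delta},\qquad \gamma=\frac{1-3\delta}{1+\delta}.$$

Any $\mu>0$ is allowed if $k\ge s/\mu^2$, with $\gamma=\mu$.

Assumption 1 implies $s\le n$, $\mu\ge\gamma/2$, $\|A_j\|^2\le n$ and

$$\|[\Sigma\mathbf v]_J\|\le\|\mathbf v\|\quad\text{for $2k$-sparse $\mathbf v$ and }|J|\le2k. \tag{2}$$

**Assumption 2.** *For some $\sigma>0$ and all $\mathbf v\in\mathbb R^n$, $\mathbb E\exp\langle\mathbf v,\mathbf z\rangle\le\exp(\sigma^2\|\mathbf v\|^2/2)$.*

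**Definition 1** (Oracle Property). *The oracle solution $\mathbf x_o$ minimizes $L$ among vectors supported in $S_*$. An estimate is selection consistent if its support is $S_*$, and has the oracle property if it equals $\mathbf x_o$.*

**Definition 2** (Cost). *An algorithm receives $\mathbf y$ and reads entries of $A$ adaptively. We denote by $N$ the number of distinct entries it reads. Reading an entry, performing an arithmetic operation or comparison, and drawing a uniform random number each take unit time.*

Throughout we use

$$\varepsilon=\gamma/16,\qquad K=4/\varepsilon,\qquad M=1600/\varepsilon^2,\qquad q=\sqrt{1-\gamma/6}.$$

The letter $C$ denotes a constant that depends only on $\gamma$ and may change from line to line.

### 3.2 PROXIMAL GRADIENT DESCENT WITH SCREENING

The proximal map of the ACCQ regularizer at level $\tau$ sets the entries of magnitude below $\tau$ to zero and leaves the others unchanged. Algorithm 1 applies this map to the current support $S_t=\operatorname{supp}(\mathbf x_t)$ together with a set of candidates, and retains at most $k$ entries. Ties are broken by index.

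---

**Algorithm 1** Screened ACCQ Descent

**Input:** $\mathbf y$, access to $A$, the parameters in (1), a final threshold $\theta>0$, an integer $m\ge0$

1. Set $R=\|\mathbf y\|/\sqrt{\mu n}$, $\tau_t=\max(Rq^t/\sqrt s,\theta)$, $t_0=\min\{t\ge0:\tau_t=\theta\}$, $T=t_0+m$ and $\mathbf x_0=0$.
2. For $t=0,\dots,T-1$:
   - Compute $\mathbf r=\mathbf y-A\mathbf x_t$ and $W=\mathrm{Screen}(\mathbf r,\tau_t,S_t)$.
   - For $j\in S_t\cup W$, compute $u_j=[\mathbf x_t]_j+\langle A_j,\mathbf r\rangle/n$.
   - Among these $j$ with $|u_j|\ge\tau_t$, keep the $k$ with largest $|u_j|$, or all if there are fewer. Set $[\mathbf x_{t+1}]_j=u_j$ for the kept indices and zero elsewhere.

**Output:** $\mathbf x_T$

---

**Algorithm 2** $\mathrm{Screen}(\mathbf r,\tau,S)$

1. Set $V=\|\mathbf r\|^2/n$. If $V\le\tau^2$, return $\emptyset$.
2. Set $b_\ell=16^\ell\lceil MV/\tau^2\rceil$, $w_\ell=\max(4k,\lceil d/32^\ell\rceil)$, $\ell_*=\min\{\ell\ge0:b_\ell\ge n\}$ and $W_0=[d]\setminus S$.
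3. For $\ell=0,\dots,\ell_*-1$:
   - Draw $b_\ell$ fresh independent row indices, choosing $i$ with probability $r_i^2/\|\mathbf r\|^2$.
   - For $j\in W_\ell$, let $\hat g_j$ be the average of $VA_{ij}/r_i$ over these draws.
   - Among the $j\in W_\ell$ with $|\hat g_j|\ge3\tau/4$, let $W_{\ell+1}$ consist of the $w_{\ell+1}$ with largest $|\hat g_j|$, or all if there are fewer.

**Output:** $W_{\ell_*}$

---

**Remark 1** The sampled estimates only decide which columns are examined. The values $u_j$ are exact. Sampling therefore adds no error to the retained coefficients, and the iterates can converge to $\mathbf x_o$ itself.

### 3.3 MAIN THEORETICAL RESULTS

Theorems 1 and 2 are stated under Assumptions 1 and 2. Expectations are over the noise and the sampling. Statements about a general $\mathbf x_t$ refer to the loop continued indefinitely.

The first theorem gives geometric convergence and its cost, with no condition on the signal strength.

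**Theorem 1.** *Let*

$$\theta\ge\frac\sigma\varepsilon\sqrt{\frac{2\log(ed/s)}n}. \tag{3}$$

*Every iterate is $k$-sparse, and for every $t$,*

$$\mathbb E\|\mathbf x_t-\mathbf x_*\|^2\le C\big(q^{2t}(\|\mathbf x_*\|^2+\sigma^2)+s\theta^2\big).$$

*With $m=0$,*

$$\mathbb E\|\mathbf x_T-\mathbf x_*\|^2\le Cs\theta^2,\qquad \mathbb EN\le Cd\Big(s+\frac{\sigma^2}{\theta^2}\Big).$$

The second theorem gives the oracle risk, selection consistency and the oracle property.

**Theorem 2.** *Suppose $\lambda_{\min}(\mathbf x_*)\ge(K+1)\theta$.*

*(a) If (3) holds, then for every $m$,*

$$\mathbb E\|\mathbf x_T-\mathbf x_*\|^2\le C\Big(s\theta^2q^{2m}+\frac{\sigma^2s}n\Big),\qquad \mathbb EN\le Cd\Big(s+(m+1)\frac{\sigma^2}{\theta^2}\Big).$$

*(b) Let $0<\eta\le1/2$ and*

$$\theta\ge\frac\sigma\varepsilon\sqrt{\frac{2\log(4d/\eta)}n}. \tag{4}$$

*With probability at least $1-\eta/2$ over $\mathbf z$,*

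$$\mathbb E\big[\|\mathbf x_t-\mathbf x_o\|^2\,\big|\,\mathbf z\big]\le Cs\theta^2q^{2(t-t_0)}\quad\text{for all }t\ge t_0. \tag{5}$$

*Take $m=\lceil C_0\log(s/\eta)\rceil$, with $C_0$ a sufficiently large constant depending only on $\gamma$. Then $S_T=S_*$ with probability at least $1-\eta$, and*

$$\mathbb EN\le Cd\Big(s+\frac{\sigma^2}{\theta^2}\log\frac s\eta\Big).$$

*When $S_T=S_*$, least squares on $S_T$ returns $\mathbf x_o$ without reading any new entry.*

*In Theorems 1 and 2, the expected running time of Algorithm 1 is at most a constant times the stated bound on $\mathbb EN$, plus*

$$Cnk\Big(m+\log\Big(2+\frac{\|\mathbf x_*\|+\sigma}\theta\Big)\Big). \tag{6}$$

The third theorem shows that the terms involving $\sigma$ in Theorems 1 and 2(b) cannot be improved, even with unlimited computation. Fix $\delta\in(0,1)$ and $s\le k\le d$. An *instance* consists of $A$, $\mathbf x_*$ and a law for $\mathbf z$. It is *admissible* if $\delta_{2k}\le\delta$, the vector $\mathbf x_*$ is $s$-sparse, and $\mathbf z$ has independent entries and satisfies Assumption 2.

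**Theorem 3.** *There are absolute constants $c,C_1>0$ and a constant $C_\delta$ with the following property. Let $0<\eta\le1/8$ and*

$$C_\delta\big(k\log(ed/k)+\log(d/\eta)\big)\le n\le d .$$

*(a) Let $\sigma^2\ge C_1s\theta^2\log d$. If a randomized algorithm satisfies $\mathbb E\|\hat{\mathbf x}-\mathbf x_*\|^2\le s\theta^2$ and $\mathbb EN\le Q$ on all admissible instances, then*

$$Q\ge c\,d\,\frac{\sigma^2}{\theta^2}.$$

*(b) Let $\sigma^2\ge4sa^2$. If a randomized algorithm outputs $S_*$ with probability at least $1-\eta$ and satisfies $\mathbb EN\le Q$ on all admissible instances with $\lambda_{\min}(\mathbf x_*)\ge a$, then*

$$Q\ge c\,d\,\frac{\sigma^2}{a^2}\log\frac s\eta .$$

Taking $\theta=a/(K+1)$ in Theorem 2(b) matches Theorem 3(b) for every $a\le\sigma/(2\sqrt s)$ permitted by (4). Table 1 lists the consequences at the smallest permitted thresholds.

**Table 1:** Expected number of entries read, for fixed $\delta<1/3$, $k=s$ and $n\ge Cs\log^2(d/\eta)$. Here $\Lambda=\log(ed/s)$.

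| Guarantee | Order of signal strength assumed | Algorithm 1 | Matching lower bound |
|---|---|---|---|
| Minimax risk $O(\sigma^2s\Lambda/n)$ | none | $O(nd/\Lambda)$ | Theorem 3(a) |
| Oracle risk $O(\sigma^2s/n)$ | $\sigma\sqrt{\Lambda/n}$ | $O(nd\log(2\Lambda)/\Lambda)$ | not proved |
| Oracle property | $\sigma\sqrt{\log(d/\eta)/n}$ | $O\big(nd\log(s/\eta)/\log(d/\eta)\big)$ | Theorem 3(b) |

**Remark 2** In each row of Table 1, all screening steps together cost at most a constant number of full gradients. In the first two rows they cost $o(nd)$ as $d/s\to\infty$. In the last row they cost $o(nd)$ when $s/\eta=d^{o(1)}$. The term (6) does not involve $d$. Whenever it is the smaller term, the running time in the first and last rows is optimal as well.

**Remark 3** The iterations before $t_0$ do not depend on $\theta$. A single run therefore passes through the guarantee of Theorem 1 for every larger threshold.

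### 3.4 PROOFS

The upper bounds take three steps. We analyze one screening call, then one iteration, and then a whole run. In these steps $\mathbf y$ is fixed and only the sampling is random. We then average over the noise, and finally prove the lower bounds.

**Screening.** Let $\mathbf g=A^\top\mathbf r/n$ and let $W$ be the output of Algorithm 2. Call $j\notin S$ *missed* if all three of the following hold:

- $|g_j|\ge2\tau$;
- $j\notin W$;
- fewer than $k$ indices $i\in W$ satisfy $|g_i|\ge|g_j|-\tau$.

**Theorem 4.** *Each $j\notin S$ is missed with probability at most $\varepsilon^2$. Let $H=\min(4k,\#\{j\notin S:|g_j|>\tau/2\})$. Running Algorithm 2 and reading the columns in $W$ takes, in expectation, at most*

$$8MdV/\tau^2+3nH \tag{7}$$

*reads. The expected time is at most a constant times the sum of (7) and $n$.*

*Proof.* If $V\le\tau^2$, then $|g_j|\le\sqrt V\le\tau$ for all $j$. Nothing is missed and nothing is read. Assume $V>\tau^2$.

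One draw of $VA_{ij}/r_i$ has mean $g_j$ and second moment at most $V\|A_j\|^2/n\le V$. Call $j\in W_\ell$ *accurate* at stage $\ell$ if $|\hat g_j-g_j|<2^{-\ell-2}\tau$. By Chebyshev's inequality, given the earlier stages, each $j\in W_\ell$ is inaccurate with probability at most

$$p_\ell=16\cdot4^{-\ell}/M .$$

Fix $j\notin S$ with $|g_j|\ge2\tau$. Put

$$h_\ell=|g_j|-(1-2^{-\ell})\tau,\qquad G_\ell=\{i\in W_\ell:|g_i|\ge h_\ell\}.$$

Then $h_\ell\ge\tau$. Also $|W_\ell|\le w_\ell\le32w_{\ell+1}$. We exclude three events at each stage, bounding the last two by Markov's inequality.

- The index $j$ lies in $W_\ell$ and is inaccurate. This has probability at most $p_\ell$.
- More than $w_{\ell+1}/2$ members of $W_\ell$ are inaccurate. This has probability at most $64p_\ell$.
- More than $2^{-\ell-2}|G_\ell|$ members of $G_\ell$ are inaccurate. This has probability at most $2^{\ell+2}p_\ell$.

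The sum over all stages is at most $(16/M)(65\cdot\frac43+8)\le\varepsilon^2$.

Suppose that none of these events occurs and that $j\notin W$. Then at some stage an accurate member of $G_\ell$ is discarded, namely $j$. Let $\ell$ be the last stage at which an accurate $i\in G_\ell$ is discarded.

Since $|\hat g_i|>h_\ell-\tau/4\ge3\tau/4$, the set $W_{\ell+1}$ has exactly $w_{\ell+1}$ members, all with estimates of magnitude at least $|\hat g_i|$. At least half of them are accurate, and these satisfy

$$|g_{i'}|\ge h_\ell-2^{-\ell-1}\tau=h_{\ell+1}.$$

Hence $|G_{\ell+1}|\ge2k$. At every later stage $\ell'$, only inaccurate members of $G_{\ell'}$ are lost. Thus

$$|G_{\ell_*}|\ge2k\prod_{\ell'\ge0}(1-2^{-\ell'-2})\ge k .$$

Since $h_{\ell_*}\ge|g_j|-\tau$, the index $j$ is not missed.

For the cost, we claim that $\mathbb E|W_\ell|\le2d\,32^{-\ell}+H$. If $w_\ell>4k$, this follows from $w_\ell\le2d\,32^{-\ell}$. Otherwise $W_\ell$ has at most $H$ members with $|g_j|>\tau/2$. An index with $|g_j|\le\tau/2$ survives a stage only if it is inaccurate, which has conditional probability at most $p_0\le1/32$. This proves the claim.

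The number of reads is at most $\sum_{\ell\le\ell_*}\min(b_\ell,n)|W_\ell|$. Since $\sum_{\ell\le\ell_*}\min(b_\ell,n)\le3n$, its expectation is at most $4db_0+3nH$. Now $b_0\le2MV/\tau^2$ gives (7). At most $2n$ rows are drawn, each in constant time once an alias table has been built in time $O(n)$. Forming $W_0$ takes time $O(d)$, and each selection takes linear time. ∎

**One iteration.** Define

$$\mathbf e_t=\mathbf x_t-\mathbf x_o,\qquad \boldsymbol\xi=\frac1nA^\top(\mathbf y-A\mathbf x_o),\qquad \nu^2=\frac1n\|\mathbf y-A\mathbf x_o\|^2,$$

$$\zeta^2=\max_{|J|\le4k}\sum_{j\in J}(|\xi_j|-\varepsilon\theta)_+^2,\qquad \phi_t=\sum_{j\in S_*}\frac{|\mathbf x_o|_j}{\tau_t}\,\mathbf 1\{|\mathbf x_o|_j<K\tau_t\}.$$

The normal equations give $[\boldsymbol\xi]_{S_*}=0$. The next theorem shows that missed columns do not destroy the contraction.

**Theorem 5.** *For every $t$,*

$$\mathbb E\big[\|\mathbf e_{t+1}\|^2\,\big|\,\mathbf x_t\big]\le q^4\|\mathbf e_t\|^2+C(\tau_t^2\phi_t+\zeta^2).$$

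*Proof.* Write $\tau=\tau_t$, $\mathbf e=\mathbf e_t$ and $\mathbf e^+=\mathbf e_{t+1}$. Let

$$\mathbf g=-\nabla L(\mathbf x_t)=\boldsymbol\xi-\Sigma\mathbf e,\qquad \mathbf u=\mathbf x_t+\mathbf g .$$

The algorithm computes only part of $\mathbf u$. Put $D=S_*\setminus S_{t+1}$ and $F=S_{t+1}\setminus S_*$, so that

$$\|[\mathbf x_o]_D\|^2+\|[\mathbf x_{t+1}]_F\|^2\le\|\mathbf e^+\|^2. \tag{8}$$

By (1),

$$L(\mathbf x_{t+1})\le L(\mathbf x_t)-\langle\mathbf g,\mathbf e^+-\mathbf e\rangle+\tfrac12\|\mathbf e^+-\mathbf e\|^2,$$

$$L(\mathbf x_o)\ge L(\mathbf x_t)+\langle\mathbf g,\mathbf e\rangle+\tfrac\mu2\|\mathbf e\|^2 .$$

Subtract, and substitute $\mathbf g=(\mathbf u-\mathbf x_{t+1})+(\mathbf e^+-\mathbf e)$. Since $\mathbf u-\mathbf x_{t+1}$ vanishes on $S_{t+1}$,

$$2\big(L(\mathbf x_{t+1})-L(\mathbf x_o)\big)\le(1-\mu)\|\mathbf e\|^2-\|\mathbf e^+\|^2+2\sum_{j\in D}u_j[\mathbf x_o]_j .$$

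The left side is at least $\mu\|\mathbf e^+\|^2-2\langle\boldsymbol\xi,\mathbf e^+\rangle$. Only $F$ contributes to this inner product, and $|\mathbf x_{t+1}|_j\ge\theta$ on $F$. Hence

$$2\langle\boldsymbol\xi,\mathbf e^+\rangle\le2\varepsilon\theta\|[\mathbf x_{t+1}]_F\|_1+2\zeta\|[\mathbf x_{t+1}]_F\|\le4\varepsilon\|\mathbf e^+\|^2+\frac{\zeta^2}{2\varepsilon}.$$

It follows that

$$(1+\mu-4\varepsilon)\|\mathbf e^+\|^2\le(1-\mu)\|\mathbf e\|^2+\frac{\zeta^2}{2\varepsilon}+2\sum_{j\in D}|u_j|\,|\mathbf x_o|_j. \tag{9}$$

Let $\omega=\min_{j\in S_{t+1}}|u_j|$ if $|S_{t+1}|=k$, and $\omega=0$ otherwise. We claim that every $j\in D$ satisfies

$$|u_j|\le\omega+2\tau+|g_j|\,\mathbf 1\{j\text{ is missed}\}. \tag{10}$$

If $j\in S_t\cup W$, then $|u_j|\le\max(\tau,\omega)$ because $j$ was not kept. Otherwise $u_j=g_j$, and the only case to check is that $|g_j|\ge2\tau$ and $j$ is not missed. Then $W$ contains $k$ indices with $|u_i|=|g_i|\ge|u_j|-\tau\ge\tau$. So $|S_{t+1}|=k$ and $\omega\ge|u_j|-\tau$, which proves (10).

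We bound the contributions of the three terms of (10) to (9), using (8) each time. If $\omega>0$, then $|F|\ge k-s+|D|\ge k|D|/s$, because $|D|\le s$. Therefore

$$2\omega\|[\mathbf x_o]_D\|_1\le2\sqrt{s/k}\,\|[\mathbf x_{t+1}]_F\|\,\|[\mathbf x_o]_D\|\le\sqrt{s/k}\,\|\mathbf e^+\|^2 .$$

Since $4\tau v\le\varepsilon v^2$ for $v\ge K\tau$,

$$4\tau\|[\mathbf x_o]_D\|_1\le\varepsilon\|\mathbf e^+\|^2+4\tau^2\phi_t .$$

Finally,

$$2\sum_{j\in D\text{ missed}}|g_j|\,|\mathbf x_o|_j\le\varepsilon\|\mathbf e^+\|^2+\frac1\varepsilon\sum_{j\in S_*\text{ missed}}g_j^2 .$$

On $S_*$ we have $\mathbf g=-\Sigma\mathbf e$, with no noise term. By (2) and Theorem 4, the last sum has conditional expectation at most $\varepsilon^2\|\mathbf e\|^2$. Altogether,

$$\big(1+\mu-\sqrt{s/k}-6\varepsilon\big)\,\mathbb E\big[\|\mathbf e^+\|^2\,\big|\,\mathbf x_t\big]\le(1-\mu+\varepsilon)\|\mathbf e\|^2+4\tau^2\phi_t+\frac{\zeta^2}{2\varepsilon}.$$

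Put $P=1-\mu+\varepsilon\in(0,1]$. By (1), the coefficient on the left is at least $P+\gamma-7\varepsilon\ge P+\gamma/2$. The theorem follows because

$$\frac P{P+\gamma/2}\le\frac1{1+\gamma/2}\le1-\frac\gamma3\le q^4. \qquad∎$$

**A whole run.** We now sum over the iterations. Write $\phi=\phi_{t_0}$.

**Theorem 6.** *For every fixed $\mathbf y$, every $\theta>0$ and all $t,m\ge0$,*

$$\mathbb E\|\mathbf e_t\|^2\le C(s\tau_t^2+\zeta^2), \tag{11}$$

$$\mathbb E\|\mathbf e_{t_0+m}\|^2\le C(s\theta^2q^{2m}+\theta^2\phi+\zeta^2), \tag{12}$$

$$\mathbb EN\le Cd\Big(s+m\phi+(m+1)\frac{\nu^2+\zeta^2}{\theta^2}\Big). \tag{13}$$

*The expected time is at most a constant times the right side of (13), plus $Cnk(T+1)$.*

*Proof.* Let $\Delta_t=\mathbb E\|\mathbf e_t\|^2/\tau_t^2$. Since $\|A\mathbf x_o\|\le\|\mathbf y\|$, we have $\|\mathbf x_o\|\le R$, and so $\Delta_0\le s$. Theorem 5 and $\tau_{t+1}\ge q\tau_t$ give

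$$\Delta_{t+1}\le q^2\Delta_t+C(\phi_t+\zeta^2/\tau_t^2). \tag{14}$$

As $\phi_t\le Ks$ and $\tau_t$ is nonincreasing, this proves (11). Iterating (14) from $t_0$, where $\tau_t=\theta$ and $\phi_t=\phi$, proves (12).

For $t<t_0$ the thresholds form a geometric sequence. For each $j$, the values $|\mathbf x_o|_j/\tau_t$ that are below $K$ therefore sum to at most $K/(1-q)$. Hence

$$\sum_{t<T}\phi_t\le Cs+m\phi,\qquad \sum_{t<T}\tau_t^{-2}\le C(m+1)\theta^{-2}.$$

Summing (14) now gives

$$\sum_{t<T}\Delta_t\le C\big(s+m\phi+(m+1)\zeta^2/\theta^2\big). \tag{15}$$

In iteration $t$ we have $V\le2\nu^2+2\|\mathbf e_t\|^2$. To bound $H$, take $H$ indices with $|g_j|>\tau_t/2$. Since $\varepsilon\theta\le\tau_t/4$, each of them satisfies

$$|\Sigma\mathbf e_t|_j+(|\xi_j|-\varepsilon\theta)_+>\tau_t/4 .$$

Square and sum over these indices, applying (2) to two sets of size at most $2k$. This gives $H\le64(\|\mathbf e_t\|^2+\zeta^2)/\tau_t^2$.

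Every column in $S_t$ was read completely in an earlier iteration. By (7) and $n\le d$, the expected number of new entries in iteration $t$ is at most

$$Cd\big(\Delta_t+(\nu^2+\zeta^2)/\tau_t^2\big).$$

Summing and using (15) proves (13). The work not covered by Theorem 4 is $O(nk)$ per iteration and $O(n)$ at the start. ∎

**Proof of Theorem 1.** Let $\Pi$ be the orthogonal projection onto the span of the columns in $S_*$. Then

$$\xi_j=\frac1n\langle(I-\Pi)A_j,\mathbf z\rangle,\qquad [\mathbf x_o-\mathbf x_*]_{S_*}=(A_{S_*}^\top A_{S_*})^{-1}A_{S_*}^\top\mathbf z .$$

So $\xi_j$ is subgaussian with variance proxy $\sigma^2/n$, and each entry of $\mathbf x_o-\mathbf x_*$ is subgaussian with variance proxy $\sigma^2/(\mu n)$. In particular,

$$\mathbb E(|\xi_j|-\varepsilon\theta)_+^2\le\int_0^\infty4v\,e^{-n(\varepsilon^2\theta^2+v^2)/(2\sigma^2)}\,dv=\frac{4\sigma^2}n e^{-n\varepsilon^2\theta^2/(2\sigma^2)} .$$

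Using (3) and $\nu^2\le\|\mathbf z\|^2/n$, we obtain

$$\mathbb E\zeta^2\le\frac{2\sigma^2s}n,\qquad \mathbb E\|\mathbf x_o-\mathbf x_*\|^2\le\frac{\sigma^2s}{\mu n},\qquad \mathbb E\nu^2\le\sigma^2. \tag{16}$$

Also $\mathbb ER^2\le C(\|\mathbf x_*\|^2+\sigma^2)$, $s\tau_t^2\le R^2q^{2t}+s\theta^2$ and $\sigma^2/n\le\theta^2$. Averaging (11) over the noise, at a fixed $t$ and at $t=t_0$, gives the two error bounds. Averaging (13) with $m=0$ and using $s\le n$ gives the bound on $\mathbb EN$. Finally, $t_0\le C\log(2+R/\theta)$, so Jensen's inequality gives (6). ∎

**Remark 4** Lin et al. (2014) prove their error bound assuming only a bound on $\|A^\top\mathbf z\|_\infty$. Theorem 6 covers this case too. If $\|A^\top\mathbf z\|_\infty\le n\varepsilon\theta$, then $\|\mathbf x_o-\mathbf x_*\|^2\le s\theta^2$. Since $\boldsymbol\xi=A^\top\mathbf z/n-\Sigma(\mathbf x_o-\mathbf x_*)$, (2) gives $\zeta^2\le2s\theta^2$. The conclusions of Theorem 1 then hold for this fixed $\mathbf z$, with $\|\mathbf z\|^2/n$ in place of $\sigma^2$.

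**Proof of Theorem 2.** If $j\in S_*$ and $|\mathbf x_o|_j<K\theta$, then $|\mathbf x_o-\mathbf x_*|_j>\theta$. Hence

$$\theta^2\phi\le K\|\mathbf x_o-\mathbf x_*\|^2 .$$

Part (a) follows from (12), (13) and (16).

For (b), consider the event that $\|\boldsymbol\xi\|_\infty\le\varepsilon\theta$ and $\|\mathbf x_o-\mathbf x_*\|_\infty\le\theta$. It involves $d$ subgaussian variables: $\xi_j$ for $j\notin S_*$, and $[\mathbf x_o-\mathbf x_*]_j$ for $j\in S_*$. By (4) and $\mu\ge\varepsilon^2$, it fails with probability at most

$$2d\,e^{-n\varepsilon^2\theta^2/(2\sigma^2)}\le\eta/2 .$$

On this event $\zeta=\phi=0$, so (12) gives (5). Moreover, the nonzero entries of $\mathbf x_T$, and the entries of $\mathbf x_o$ on $S_*$, all have magnitude at least $\theta$. Thus $S_T\ne S_*$ implies $\|\mathbf e_T\|\ge\theta$. By Markov's inequality and (5), this has conditional probability at most $Csq^{2m}$, which is at most $\eta/2$ for large $C_0$.

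Since (4) implies (3), the bound on $\mathbb EN$ follows from (a). The time bound follows as in Theorem 1. All columns in $S_T$ have been read, so the final least squares fit needs no new entry. ∎

**Proof of Theorem 3.** We use a noise law under which adding a column to the support leaves the joint law of $\mathbf y$ and the other columns unchanged. The addition can then be detected only by reading that column.

For (a), set $a=8\theta$ and $s'=s$, and take $\eta=1/8$. For (b), set $s'=\min(s,\lfloor\sigma/(2a)\rfloor)$, so that $s'\ge\sqrt s/2$. With $C_\delta$ and $C_1$ large, we have $d\ge2s$ in both cases and $a\le\sigma/4$ in case (a).

*The instances.* For $S\subseteq[d]$, let $\mathbf x^S$ equal $a$ on $S$ and zero elsewhere. Under the law $P_S$, the entries of $A$ are independent uniform signs. Given $A$, the $y_i\in\{-\sigma,\sigma\}$ are independent, with mean $[A\mathbf x^S]_i$ clipped to $[-\sigma,\sigma]$.

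If no clipping occurs, then given $A$ the entries of $\mathbf z=\mathbf y-A\mathbf x^S$ are independent and centered, and each lies in an interval of length $2\sigma$. Hoeffding's lemma gives Assumption 2.

From now on $|S|=s'-1$, $j\notin S$, and $S+j$ denotes $S\cup\{j\}$. Define the event

$$\mathcal G_S=\{\|A\mathbf x^S\|_\infty+a\le\sigma/2\}.$$

It does not depend on $A_j$. On this event no clipping occurs for $S$ or for $S+j$. In case (b) it always holds. In case (a), Hoeffding's inequality shows that it fails with probability at most $2n\exp(-\sigma^2/(32sa^2))$.

A random sign matrix has $\delta_{2k}\le\delta$ with probability at least $1-2e^{-c_\delta n}$ when $n\ge C_\delta k\log(ed/k)$, where $c_\delta>0$ depends only on $\delta$ (Baraniuk et al., 2008, Theorem 5.2). Let $\pi$ be the sum of the failure probabilities of this event and of $\mathcal G_S$. For large $C_\delta$ and $C_1$ we have $nd\,\pi\le\eta$.

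Outside these two failures, the instances for $S$ and $S+j$ are admissible. Since $N\le nd$ always,

$$\mathbb E_SN\le Q+\tfrac18. \tag{17}$$

*The information in one column.* Let $A_{-j}$ denote the columns other than $A_j$. Let $P'_{S,j}$ be the law that agrees with $P_{S+j}$ on $\mathcal G_S$ and with $P_S$ off $\mathcal G_S$. It is within total variation distance $\pi$ of $P_{S+j}$, and equals $P_{S+j}$ in case (b).

On $\mathcal G_S$, the conditional probability of $y_i$ under $P_{S+j}$ is

$$\frac12\Big(1+\frac{y_i([A\mathbf x^S]_i+aA_{ij})}{\sigma^2}\Big).$$

Averaging over $A_{ij}$ gives the corresponding probability under $P_S$. Thus $(\mathbf y,A_{-j})$ has the same law under $P_S$ and $P'_{S,j}$.

Given $(\mathbf y,A_{-j})$, the entries of $A_j$ are independent under both laws. They are uniform under $P_S$. Under $P'_{S,j}$ they are uniform off $\mathcal G_S$, and on $\mathcal G_S$ they have means

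$$\beta_i=\frac{ay_i/\sigma^2}{1+y_i[A\mathbf x^S]_i/\sigma^2},\qquad |\beta_i|\le\frac{a/\sigma}{1/2+a/\sigma}\le\min\Big(\frac{2a}\sigma,\frac12\Big).$$

Each newly read entry of $A_j$ therefore contributes Kullback–Leibler divergence at most $-\frac12\log(1-\beta_i^2)\le4a^2/\sigma^2$.

Reveal $\mathbf y$, $A_{-j}$ and the random seed of the algorithm at the start. Let $N_j$ be the number of distinct entries read from $A_j$. Let $\mathcal K_{S,j}$ be the divergence $\mathrm{KL}(P_S\|P'_{S,j})$ between the two laws of the output. The chain rule and data processing give

$$\mathcal K_{S,j}\le\frac{4a^2}{\sigma^2}\,\mathbb E_SN_j .$$

Let $\overline{\mathcal K}$ be the average of $\mathcal K_{S,j}$ over all pairs $(S,j)$. By (17) and $d-s'+1\ge d/2$,

$$Q+\frac18\ge\frac{d\sigma^2}{8a^2}\,\overline{\mathcal K}. \tag{18}$$

*Part (a).* Let $\hat S=\{j:[\hat{\mathbf x}]_j\ge a/2\}$. On an admissible instance of the above form, the symmetric difference of $\hat S$ and the true support has expected size at most $4s\theta^2/a^2=s/16$. Hence, on average over the pairs,

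$$P_S(j\in\hat S)\le\tfrac1{16}+\pi,\qquad P'_{S,j}(j\in\hat S)\ge\tfrac{15}{16}-2\pi .$$

The difference is at least $1/2$, as $\pi\le1/8$. The inequalities of Pinsker and Jensen give $\overline{\mathcal K}\ge1/2$.

*Part (b).* Let $\hat S$ be the output. Its error probability is at most $2\eta$ under each $P_S$ and each $P_{S+j}$. In particular $P_S(\hat S=S)\ge3/4$.

For a set $S'$ of size $s'$, the $s'$ events $\{\hat S=S'\setminus\{j\}\}$, $j\in S'$, are disjoint, and each is an error under $P_{S'}$. The average of $P_{S+j}(\hat S=S)$ over the pairs is therefore at most $2\eta/s'$.

The divergence between Bernoulli laws with means $p$ and $p'$ is jointly convex. It is at least $p\log(1/p')$ minus the entropy of the first law, and this entropy is below $0.57$ for $p\ge3/4$. Consequently

$$\overline{\mathcal K}\ge\frac34\log\frac{s'}{2\eta}-0.57\ge\frac13\log\frac{s'}{2\eta}\ge\frac29\log\frac{s'}\eta\ge\frac19\log\frac s\eta ,$$

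where we used $\eta\le1/8$ and $s'\ge\sqrt s/2$.

In both parts $\overline{\mathcal K}\ge\frac13\log4$, $\sigma\ge2a$ and $d\ge2$, so the right side of (18) exceeds $1/4$. Thus $Q$ is at least half of it, which proves (a) and (b). ∎

## 4 CONCLUSION

Adaptive non-convex regularization keeps its geometric convergence and its oracle property when the gradient is screened by sampling. For designs with $\delta_{2s}\le\delta<1/3$ and signal strength $\sigma\sqrt{\log(d/\eta)/n}\lesssim a\le\sigma/(2\sqrt s)$, the worst-case number of entries needed to identify the support is $\Theta(d\sigma^2a^{-2}\log(s/\eta))$. The same entries suffice to compute the oracle solution.

Several questions remain. Our constants are large and we report no experiments, so the practical gain is untested. The final threshold $\theta$ is an input, and it would be useful to reach the same cost without a lower bound on the signal strength. Theorem 3 does not address the term $ds$, and its noise law depends on the design and the signal. It leaves open whether fewer entries suffice when the noise is known to be Gaussian.
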